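# Optimal confidence regions for the mean returns in robust portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust portfolio comes with a guaranteed Sharpe ratio. We determine how this guarantee compares with the best expected Sharpe ratio $S$ of any rule that treats the assets symmetrically. We work in a Gaussian factor model with $n$ assets and known residual variances. Risk is residual risk, and Sharpe ratios are measured in standard errors. Among confidence regions obtained by translating a fixed set to the least squares estimate, a rounded permutahedron is optimal up to an additive $O(\sqrt{\log\log n})$. With short sales, and over markets with $S\ge n^\beta$, $0<\beta<1/2$, its guarantee falls short of $S$ by a worst case factor of $(1/2-\beta+o(1))\log n$. No fixed shape improves this constant, and boxes and ellipsoids lose a power of $n$. Without short sales, every fixed shape can lose a factor of order $\sqrt{n/\log n}$. We then construct a polyhedral confidence region, adapted to the ranks of the estimates, whose expected guarantee is at least $S-O(\log^{5/2}n)$ for every mean vector and every permutation invariant set of constraints.

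**Keywords:** Robust optimization, Sharpe ratio, Confidence regions, Optimal transport, Compound decisions, Second-order cone programming.

## 1 Introduction

An investor who optimizes over estimated mean returns favors the assets whose means were overestimated. The resulting portfolio promises more than it delivers, and the discrepancy grows with the number of assets.

Goldfarb and Iyengar [11] proposed a remedy that is now standard: take the confidence region supplied by a regression, and maximize worst case performance over it. The optimization is a second-order cone program (SOCP), and its value is a lower confidence bound on the performance of the selected portfolio. Their region for the means is a box. Later authors used ellipsoids [6, 17].

Every confidence region yields a valid guarantee, so validity does not tell us which region to use. Nor does it tell us whether a weak guarantee is the fault of the data, of the region, or of the method. In this paper we separate these three causes. We use the factor model of [11] with known residual variances, as in the simulations reported there. Our benchmark $S$ is the best expected residual Sharpe ratio, in standard errors, of an investor who is given the list of true standardized means but not told which asset has which. It bounds the performance of every symmetric rule based on the estimated means, robust or not.

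At a fixed confidence level of at least $1/2$, our results are the following.

(a) Among regions of *fixed shape*, that is, translates of a set chosen before the data are seen, there is an essentially smallest one. It is a rounded permutahedron, and its robust counterpart is an SOCP (Theorem 1).

(b) With short sales, the best fixed shape loses the factor $(1/2-\beta+o(1))\log n$ over markets with $S\ge n^\beta$, for each $0<\beta<1/2$ (Theorem 2). Boxes and ellipsoids lose a power of $n$. The proof relates the guarantee to a Wasserstein distance and the benchmark to a Fisher information, and compares the two by a sharp reverse transport inequality for Gaussian mixtures.

(c) Without short sales, every fixed shape loses a factor of order at least $\sqrt{n/\log n}$ in some market (Theorem 3).

(d) These losses are not inherent in robust optimization. One parallelotope, built from portfolios sorted on the estimates, has finite sample coverage and an expected guarantee of at least $S-O(\log^{5/2}n)$. This holds for all mean vectors and all permutation invariant constraints, and the region does not depend on the constraints (Theorem 4).

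Uncertainty sets were derived from hypothesis tests in [2]. Gupta [13] showed that commonly used confidence regions are larger than a Bayesian guarantee requires, and Van Parys et al. [20] proved that a robust method is optimal in a large sample limit. These papers do not compare the guarantee with the best attainable performance when the number of parameters grows and each estimate remains noisy. That regime is studied in [14] and, for portfolios, by Da, Nagel and Xiu [8], who find the optimal feasible Sharpe ratio for randomly drawn means and attain it asymptotically. Our question is how much of it a confidence region can guarantee, for arbitrary fixed means.

The closest work to (d) is that of Chen et al. [7], who estimate the value of threshold selection rules at a nearly parametric rate using Stein's identity and a kernel. We use the same identity, but need simultaneous bounds whose width scales with the number of assets selected. Other confidence statements for selected means appear in [22]. Permutation hulls and order statistics have been used as uncertainty sets in [1, 21], and the penalty arising in (a) is a relative of the sorted $\ell_1$ norm of [4].

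Section 2 describes the model and the benchmark. Section 3 finds the optimal fixed shape, and Section 4 computes its price. Section 5 constructs the rank based region. Section 6 collects the results in a procedure and lists their limitations.

## 2 Market model and guaranteed performance

Excess returns are independent across periods and given by
$$r=\mu+V^Tf+\epsilon,$$
where $f\sim\mathcal N(0,F)\in\mathbf R^m$ and $\epsilon\sim\mathcal N(0,D)\in\mathbf R^n$ are independent. The matrix $D=\mathrm{diag}(\sigma_i^2)\succ0$ is known, while $\mu$, $V$ and $F\succ0$ are unknown. We observe $p>m+1$ periods. Let $B\in\mathbf R^{m\times p}$ hold the factor returns, let $\hat\mu$ be the vector of regression intercepts, and let $\tau^2=(A^TA)^{-1}_{11}$, where $A=[\mathbf 1\ \ B^T]$. For a portfolio $\phi$, financed at the risk-free rate, put
$$X_i=\frac{\hat\mu_i}{\tau\sigma_i},\qquad \theta_i=\frac{\mu_i}{\tau\sigma_i},\qquad \psi_i=\sigma_i\phi_i .$$
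Conditionally on $B$,
$$X=\theta+Z,\qquad Z\sim\mathcal N(0,I_n).\tag{1}$$
The portfolio has mean $\tau\theta^T\psi$ and residual variance $\|\psi\|^2$. Its residual Sharpe ratio, in units of the standard error $\tau$, is $\theta^T\psi/\|\psi\|$.

When the factors can be traded and $p\gg m$, uncertainty in the loadings costs little, however large $n$ is.

**Proposition 1** *Let $\phi\ne0$ be a function of $(X,B)$ and put $s=\mu^T\phi/\|\psi\|$. Hedge $\phi$ by selling $\tilde V\phi$ units of the factors, where $\tilde V$ is the least squares estimate of $V$ without an intercept. With probability at least $1-\alpha$, if $s\ge0$ then the hedged portfolio has Sharpe ratio at least*
$$\frac{s}{\sqrt{1+\kappa(1+s^2)}},\qquad \kappa=\frac{2m}{\alpha(p-m-1)} .$$

**Proof:** Write $B=F^{1/2}\Gamma$, and let $\mathcal E\in\mathbf R^{n\times p}$ hold the errors $\epsilon$. Then $F^{1/2}(\tilde V-V)\phi=\|\psi\|(su+u')$, where
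$$u=(\Gamma\Gamma^T)^{-1}\Gamma\mathbf 1,\qquad u'=(\Gamma\Gamma^T)^{-1}\Gamma\mathcal E^T\phi/\|\psi\| .$$
The intercepts depend on $\mathcal E$ only along a vector orthogonal to the rows of $B$. Hence $u'\sim\mathcal N(0,(\Gamma\Gamma^T)^{-1})$ given $(X,B)$, and $\mathbf E\|u'\|^2=m/(p-m-1)$. By rotation invariance, $\mathbf E\|u\|^2$ has the same value. Markov's inequality gives $\|u\|^2+\|u'\|^2\le\kappa$ with probability at least $1-\alpha$. On this event the remaining factor variance is at most $\kappa(1+s^2)\|\psi\|^2$. ∎

From now on we condition on $B$ and work with (1). We assume $n\ge3$ and a confidence level $\omega\in[1/2,1)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The Euclidean unit ball is $\mathbb B$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

A *mandate* is a nonempty compact set $\Psi\subset\mathbb B$ that is invariant under permutations of the coordinates. The mandates $\mathbb B$ and $\mathbb B_+=\mathbb B\cap\mathbf R^n_+$ give the maximum Sharpe ratio problem with and without short sales. Limits on $\|\psi\|_1$, on $\|\psi\|_\infty$, or on the number of positions give other examples. The *guarantee* of an uncertainty set $U$ is
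$$R_\Psi(U)=\sup_{\psi\in\Psi}\ \inf_{\vartheta\in U}\ \vartheta^T\psi .\tag{2}$$
If $\theta\in U$, an optimal portfolio in (2) satisfies $\theta^T\psi\ge R_\Psi(U)$.

Let $\pi$ be a uniformly random permutation matrix, independent of $Z$. The *benchmark* is
$$S_\Psi(\theta)=\sup_{\psi(\cdot)}\ \mathbf E\big[(\pi\theta)^T\psi(\pi\theta+Z)\big],\tag{3}$$
where the supremum is over all Borel maps $\psi:\mathbf R^n\to\Psi$. The map may be tailored to $\theta$ and need not come with any guarantee. In particular, every rule that commutes with permutations has $\mathbf E[\theta^T\psi(X)]\le S_\Psi(\theta)$.

A *shape* is a closed convex set $K$ with $\mathbf P(Z\in K)\ge1/2$. The region $X-K$ covers $\theta$ with probability $\mathbf P(Z\in K)$. Convexity is no restriction, because (2) is unchanged when $U$ is replaced by its closed convex hull. A cube gives the box of [11], and a ball gives the usual ellipsoid for $\mu$. The *expected guarantee* of a shape is
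$$\bar R_\Psi(K,\theta)=\mathbf E\,R_\Psi(\pi X-K).$$
The permutation has no effect if $K$ is permutation invariant. We omit the subscript when $\Psi=\mathbb B$. In that case convex duality gives $R(x-K)=\mathrm{dist}(x,K)$.

## 3 The optimal fixed shape

In this section we show that one shape is nearly as good as every other, for all data and all convex mandates. We use two standard facts [5]: if $h$ is 1-Lipschitz, then $\mathbf{Var}\,h(Z)\le1$ and $\mathbf P(h(Z)>\mathbf Eh(Z)+t)\le e^{-t^2/2}$.

**Lemma 1** *Every shape satisfies $\mathbf E\,\mathrm{dist}(Z,K)\le1$.*

**Proof:** The variable $h=\mathrm{dist}(Z,K)$ vanishes with probability at least $1/2$. By Cauchy–Schwarz, $2(\mathbf Eh)^2\le\mathbf Eh^2$, so $(\mathbf Eh)^2\le\mathbf{Var}\,h\le1$. ∎

Let $q$ be the vector of expected order statistics of $Z$, and let $v_n$ be the sum of their variances. Bobkov and Ledoux [3] show that the expected squared quadratic Wasserstein distance between the empirical law of $Z_1,\dots,Z_n$ and $\mathcal N(0,1)$ is at most $C(\log\log n)/n$. That expectation is at least $v_n/n$, so $v_n\le C\log\log n$. Let $\Pi$ be the convex hull of the permutations of $q$, and define
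$$K^*=\Pi+\rho\mathbb B,\qquad \rho=\sqrt{v_n}+\sqrt{2\log\frac1{1-\omega}} .\tag{4}$$
Note that $\rho\ge\sqrt{v_n}+1$.

**Theorem 1** *We have $\mathbf P(Z\in K^*)\ge\omega$. Moreover, let $K$ be any shape.*

*(i) If $K$ is permutation invariant, then $K^*\subset K+2\rho\mathbb B$.*

*(ii) For every convex mandate $\Psi$ and every $x\in\mathbf R^n$,*
$$\mathbf E\,R_\Psi(\pi x-K)\le R_\Psi(x-K^*)+2\rho .$$

**Proof:** Rearrange $q$ to have the same order as $Z$. The result is a uniformly random permutation of $q$ whose expected distance from $Z$ is at most $\sqrt{v_n}$. Thus $\mathbf E\,\mathrm{dist}(Z,\Pi)\le\sqrt{v_n}$, and concentration gives the coverage.

The same coupling and Lemma 1 give $\mathbf E\,\mathrm{dist}(\pi q,K)\le\rho$. Distance to $K$ is a convex function, so
$$\mathbf E\,\mathrm{dist}(\pi y,K)\le\rho\qquad\text{for all }y\in\Pi .\tag{5}$$
This proves (i). For (ii), the minimax theorem supplies $y\in\Pi$ with
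$$\max_{\psi\in\Psi}(x-y)^T\psi=R_\Psi(x-\Pi)\le R_\Psi(x-K^*)+\rho .$$
Using the point of $K$ nearest to $\pi y$ in (2), we get
$$R_\Psi(\pi x-K)\le\max_{\psi\in\Psi}(x-y)^T\psi+\mathrm{dist}(\pi y,K).$$
Now apply (5). ∎

The support function of $\Pi$ is the value of an assignment problem. Dualizing it turns (2), for $U=X-K^*$, into
$$\begin{array}{ll}\text{maximize}&X^T\psi-\mathbf 1^Ty-\mathbf 1^Tz-\rho\|\psi\|\\ \text{subject to}&y_i+z_j\ge q_i\psi_j,\quad i,j=1,\dots,n,\\ &\psi\in\Psi .\end{array}\tag{6}$$
This is an SOCP whenever $\Psi$ is second-order cone representable.

## 4 The price of a fixed shape

We first bound the guarantee of $K^*$ and the benchmark by two functionals of the cross-sectional distribution of $\theta$, and compare the functionals. We then show that the comparison cannot be improved.

### 4.1 The guarantee and a transport distance

Let $\nu$ be a finitely supported distribution on $\mathbf R$. Let $Y=\Theta+\xi$, where $\Theta\sim\nu$ and $\xi\sim\mathcal N(0,1)$ are independent. Write $g$ for the density of $Y$ and $\bar G$ for its survival function. Define the increasing bijection $T$ by $\bar\Phi(T(x))=\bar G(x)$, so that $T(Y)\sim\mathcal N(0,1)$. Put
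$$d(x)=x-T(x),\qquad M(x)=\mathbf E[\Theta\mid Y=x],$$
$$W(\nu)=\|d(Y)\|_{L^2},\qquad J(\nu)=\|M(Y)\|_{L^2}.$$
Thus $W$ is the quadratic Wasserstein distance from the law of $Y$ to $\mathcal N(0,1)$. Since $M=(\log(g/\varphi))'$, the quantity $J^2$ is the relative Fisher information.

For the empirical distribution $\nu_\theta$ of the coordinates of $\theta$, we have $\sum_i\mathbf E\,h(\theta_i,X_i)=n\,\mathbf E\,h(\Theta,Y)$ for every integrable $h$.

**Lemma 2** *For every $\theta$, $\ \bar R(K^*,\theta)\ge\sqrt n\,W(\nu_\theta)-2\rho$.*

**Proof:** The function $\varphi\circ\bar\Phi^{-1}$ is concave. Jensen's inequality, applied to $\bar G(x)=\mathbf E\,\bar\Phi(x-\Theta)$, gives $g(x)\le\varphi(T(x))$, that is, $T'\le1$. Hence a function $u$ with $u'(z)=2(T^{-1}(z)-z)$ is convex. It is also Lipschitz, because $d$ is bounded. (For the general link between contractions and convex potentials, see [12].)

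The function $z\mapsto(x-z)^2+u(z)$ is minimized at $T(x)$. For $z\in\Pi$, convexity gives $\sum_iu(z_i)\le\sum_iu(q_i)\le n\mathbf Eu(\xi)$. Therefore
$$\mathrm{dist}(X,\Pi)^2\ge\sum_i\big[d(X_i)^2+u(T(X_i))\big]-n\,\mathbf Eu(\xi).$$
The right side has expectation $nW^2$. Since $\mathrm{dist}(X,\Pi)$ has variance at most 1, its mean is at least $\sqrt nW-1$. Passing from $\Pi$ to $K^*$ costs at most $\rho$. ∎

### 4.2 A reverse transport inequality

Talagrand's inequality and the logarithmic Sobolev inequality give $W\le J$; see [18]. For Gaussian mixtures there is a converse with a single logarithm. Comparisons of posterior means with Hellinger distance, up to powers of a logarithm, go back to [15]. Here we need the transport distance and the exact leading constant.

**Lemma 3** *If $W(\nu)\le w$ with $w>0$, and $\lambda=1+\log_+(1/w)$, then*
$$J(\nu)\le w\,\big(\lambda+C\sqrt\lambda\big).$$

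**Proof:** Since $Y=T(Y)+d(Y)$, we have $|\mathbf E\Theta|\le w$ and $\mathbf E\Theta^2\le2w+w^2$. As $J^2\le\mathbf E\Theta^2$, we may assume that $w$ is below a small absolute constant. Put $x_0=2\sqrt\lambda+1$. Jensen's inequality gives
$$g(x)/\varphi(x)=\mathbf E\,e^{\Theta x-\Theta^2/2}\ge1/2,\qquad|x|\le x_0 .\tag{7}$$
We claim that
$$|M(x)|\le\Big(\frac{x^2}4+C\Big)|d(x)|+Cw(1+x^2)\qquad\text{if }0<|x|\le x_0\text{ and }|d(x)|\le1.\tag{8}$$

By reflection it suffices to treat $x>0$. Write $M=M(x)$ and $d=d(x)$. First,
$$Mg(x)/\varphi(x)=\mathbf E\,\Theta e^{\Theta x-\Theta^2/2}\ge\mathbf E\,\Theta e^{-\Theta^2/2}\ge\mathbf E\Theta-\mathbf E\Theta^2\ge-4w .$$
So $M\ge-8w$, and we may assume $M>0$. Put
$$y=\min(M,x),\qquad a=1+\frac{(x-y)^2}4,\qquad b=\frac{x+y}2,$$
$$h(t)=a\,\bar\Phi(x-t)-(t-y)\,\varphi(x-t).$$
Differentiation gives $h'(t)=\varphi(x-t)(t-b)^2$. Since $x>0$, for $t$ of either sign,
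$$\frac{h(t)-h(0)}{\varphi(x)}=\int_0^te^{sx}e^{-s^2/2}(s-b)^2ds\ \ge\int_0^te^{-s^2/2}(s-b)^2ds\ \ge\ b^2t-C(1+b^2)t^2 .$$
The last step holds because the integrand has derivative bounded by $C(1+b^2)$.

Now set $t=\Theta$ and take expectations. We have $\mathbf Eh(\Theta)=a\bar G(x)-(M-y)g(x)$ and $h(0)=a\bar\Phi(x)+y\varphi(x)$. With $u=x\max(d,0)$,
$$\bar G(x)-\bar\Phi(x)=\int_0^d\varphi(x-s)\,ds\le\varphi(x)\frac{e^u-1}x .$$
Using (7) and $0\le b\le x$, we obtain
$$y+\frac{M-y}2\le a\,\frac{e^u-1}x+Cw(1+x^2).\tag{9}$$
There are three cases.

*Case 1: $u>16$.* Then $x>16$. As in [15], Jensen's inequality and (7) give
$$(M-x)^2\le2\log\mathbf E[e^{\xi^2/2}\mid Y=x]=2\log\frac1{\sqrt{2\pi}\,g(x)}\le x^2+2 .$$
Hence $M\le4x\le xu/4=x^2d/4$.

*Case 2: $u\le16$ and $M>x$.* Here $a=1$ and $(e^u-1)/x\le C|d|$, so (9) implies (8).

*Case 3: $u\le16$ and $M\le x$.* Now (9) gives
$$M\le\frac{(x-M)^2(e^u-1)}{4x}+\eta,\qquad\eta=C|d|+Cw(1+x^2).$$
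If $M\le\eta$ we are done. Otherwise $s=(M-\eta)/x$ lies in $(0,1)$ and satisfies $4s\le(1-s)^2(e^u-1)$. Equivalently,
$$u\ge2\log\frac{1+s}{1-s}.$$
The right side is at least $4s$, so $M\le\eta+xu/4$. This proves (8).

Let $E$ be the event that $|d(Y)|>1$ or $|T(Y)|>2\sqrt\lambda$. Then $\mathbf P(E)\le w^2+e^{-2\lambda}\le2w^2$. Off $E$ we have $|Y|\le1+|T(Y)|\le x_0$. Since $T(Y)$ is standard normal, (8) gives
$$\|M(Y)1_{E^c}\|_{L^2}\le(x_0^2/4+C)w\le(\lambda+C\sqrt\lambda)w .$$
Any standard normal variable $\zeta$ satisfies
$$\mathbf E\,\zeta^21_E\le8\lambda\mathbf P(E)+\mathbf E\,\zeta^21_{\{\zeta^2>8\lambda\}}\le C\lambda w^2 .$$
The event $E$ is determined by $Y$, and $\Theta=d(Y)+T(Y)-\xi$. Therefore
$$\|M(Y)1_E\|_{L^2}\le\|\Theta1_E\|_{L^2}\le Cw\sqrt\lambda .\qquad∎$$

### 4.3 Ordered portfolios and the benchmark

The optimal rule in (3) does not act coordinate by coordinate. For squared error loss, its distance from a coordinatewise rule is bounded in [16] under tail conditions on $\theta$. For our objective, monotonicity gives a bound with no such conditions.

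Call $\psi$ *ordered* if $(\psi_i-\psi_j)(X_i-X_j)\ge0$ for all $i,j$. Let $H_\Psi$ be the maximum of $\theta^T\psi$ over the ordered $\psi\in\Psi$.

**Lemma 4** *For every mandate, $S_\Psi(\theta)\le\mathbf EH_\Psi$.*

**Proof:** Given $\pi\theta+Z=x$, the probability of $\pi$ is proportional to $e^{x^T\pi\theta}$. Pair each $\vartheta=\pi\theta$ with the vector $\vartheta'$ obtained by exchanging coordinates $i$ and $j$. We have
$$(x_i-x_j)(\vartheta_i-\vartheta_j)\big(e^{x^T\vartheta}-e^{x^T\vartheta'}\big)\ge0 ,$$
so the conditional mean of $\pi\theta$ has the same order as $x$. By the rearrangement inequality, its inner product with $\psi\in\Psi$ is maximized at a $\psi$ with that order. This maximum is at most the conditional expectation of the maximum of $(\pi\theta)^T\psi$ over such $\psi$. The latter maximum has the same unconditional law as $H_\Psi$. ∎

For the next two lemmas, fix $\Lambda\ge\log(2n)$. Put $\hat N(t)=\#\{i:X_i\ge t\}$ and $N(t)=\mathbf E\hat N(t)$.

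**Lemma 5** *Suppose $\frac1n\sum_i\mathbf E\,e^{h_i(X_i)^2/4}\le2$, and let $Q(t)=\sum_ih_i(X_i)1_{\{X_i\ge t\}}$. With probability at least $1-e^{-10\Lambda}$, for all $t$,*
$$|\hat N(t)-N(t)|\le C\sqrt{\Lambda(\hat N(t)+\Lambda)},\qquad|Q(t)-\mathbf EQ(t)|\le C\Lambda\sqrt{\hat N(t)+\Lambda}.$$

**Proof:** Suppose first that $0\le h_i\le1$. Take points $t_j\in[-\infty,\infty]$ with $N(t_j)=j$, for $j=0,\dots,n$. Then $\mathbf{Var}\,Q(t_j)\le j$. The function $Q$ is monotone, and its mean changes by at most 1 between consecutive points. Bernstein's inequality and a union bound show that, outside an event of probability $e^{-20\Lambda}$,
$$|Q(t)-\mathbf EQ(t)|\le C\sqrt{\Lambda(N(t)+\Lambda)}\qquad\text{for all }t .$$
The choice $h_i=1$ implies $N+\Lambda\le C(\hat N+\Lambda)$, which gives the first bound.

In general, let $b=10\sqrt\Lambda$. The probability that some $|h_i(X_i)|$ exceeds $b$ is at most $2ne^{-25\Lambda}$. Such values contribute at most $2nbe^{-25\Lambda}\le1$ to the mean. Apply the bounded case to the positive and negative parts of $h_i1_{\{|h_i|\le b\}}/b$. ∎

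Relabel the assets so that $X_1>\dots>X_n$, and put $k_0=\lceil n/2\rceil$. Define the top and bottom groups
$$A_k=\{1,\dots,k\}\ \ (k\le k_0),\qquad A_k=\{k,\dots,n\}\ \ (k>k_0),\qquad\gamma_k=\sqrt{|A_k|+\Lambda}.$$
Their indicator vectors form a basis of $\mathbf R^n$. For $\psi=\sum_kc_k\mathbf 1_{A_k}$, define
$$\|\psi\|_X=\sum_k\gamma_k|c_k| .$$
Thus, for $b\ge0$,
$$\max\Big\{z^T\psi:\ \Big|\sum_{i\in A_k}z_i\Big|\le b\gamma_k\text{ for all }k\Big\}=b\,\|\psi\|_X .\tag{10}$$

**Lemma 6** *If $\psi\in\mathbb B$ is ordered, then $\|\psi\|_X\le C\sqrt\Lambda$.*

**Proof:** We have $c_k=\psi_k-\psi_{k+1}\ge0$ for $k<k_0$, and $c_{k_0}=\psi_{k_0}$. Summing by parts, with $\gamma_0=0$,
$$\sum_{k\le k_0}\gamma_k|c_k|\le\sum_{k\le k_0}\psi_k(\gamma_k-\gamma_{k-1})+2\gamma_{k_0}|\psi_{k_0}| .$$
The squared increments of $\gamma_k$ sum to at most $1+\Lambda+\sum_{k=2}^n1/(4k)\le3\Lambda$, which bounds the first term. At least $n/3$ coordinates of $\psi$ have modulus at least $|\psi_{k_0}|$. Hence $|\psi_{k_0}|\le\sqrt{3/n}$, which bounds the second. The bottom groups are treated in the same way, using $-\psi$ in reverse order. ∎

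**Lemma 7** *For every $\theta$, $\ S(\theta)\le\sqrt n\,J(\nu_\theta)+C\log^{3/2}n$.*

**Proof:** Apply Lemma 5 with $\Lambda=\log(2n)$ and $h_i=(\theta_i-M)/2$. Its hypothesis follows from Jensen's inequality, since $\Theta-M(Y)=\mathbf E[\xi\mid Y]-\xi$ and $\mathbf Ee^{\xi^2/4}=\sqrt2$. The definition of $M$ gives $\mathbf EQ(t)=0$. Apply the lemma also to $-X$. With probability at least $1-2e^{-10\Lambda}$,
$$\Big|\sum_{i\in A_k}\big(\theta_i-M(X_i)\big)\Big|\le C\Lambda\gamma_k\qquad\text{for all }k .$$
On this event, (10) and Lemma 6 give $H_{\mathbb B}\le\|M(X)\|+C\Lambda^{3/2}$, where $M$ acts coordinatewise.

We always have $H_{\mathbb B}\le\|M(X)\|+\|\theta-M(X)\|$, and $\mathbf E\|\theta-M(X)\|^2\le n$. By Cauchy–Schwarz, the exceptional event adds at most 1 to the expectation. Finally, $\mathbf E\|M(X)\|\le\sqrt nJ$, and Lemma 4 applies. ∎

### 4.4 The price with short sales

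For $0<\beta<1/2$, define the *price* of a shape by
$$\mathcal P_\beta(K)=\sup\Big\{\frac{S(\theta)}{\bar R(K,\theta)}:\ \theta\in\mathbf R^n,\ S(\theta)\ge n^\beta\Big\}.$$

**Theorem 2** *(i) For every $\theta$ with $S(\theta)>0$,*
$$\bar R(K^*,\theta)\ \ge\ \frac{S(\theta)-C\log^{3/2}n}{\ell+C\sqrt\ell}-2\rho,\qquad\ell=1+\log_+\frac{\sqrt n}{S(\theta)} .$$

*(ii) For fixed $\omega$ and $\beta$, as $n\to\infty$, both $\mathcal P_\beta(K^*)$ and the infimum of $\mathcal P_\beta(K)$ over all shapes equal*
$$\Big(\frac12-\beta+o(1)\Big)\log n .$$

**Proof:** Let $C_1$ be the constant in Lemma 7. Part (i) is trivial if $S\le2C_1\log^{3/2}n$. Otherwise $j=(S-C_1\log^{3/2}n)/\sqrt n$ satisfies $S/(2\sqrt n)\le j\le J(\nu_\theta)$. Put $w=j/(\ell+C_2\sqrt\ell)$. The corresponding $\lambda$ in Lemma 3 is at most
$$\ell+\big(1+\log(2+2C_2)\big)\sqrt\ell .$$
For a large absolute constant $C_2$, it follows that $\lambda+C\sqrt\lambda<\ell+C_2\sqrt\ell$. If $W(\nu_\theta)\le w$, Lemma 3 would give $J(\nu_\theta)<j$. Hence $W(\nu_\theta)>w$, and Lemma 2 proves (i). The upper bounds in (ii) follow.

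For the lower bound we use a sparse mixture of the kind studied in [9]. Fix a small $\eta>0$ and let
$$a^2=\Big(\frac12-\beta-\eta\Big)\log n,\qquad\varepsilon=e^{-3a^2/2-a^{3/2}},\qquad\nu=(1-\varepsilon)\delta_0+\varepsilon\delta_a .$$
Put $u=\sqrt n\,\varepsilon e^{a^2/2}/a=n^{\beta+\eta-o(1)}$. Draw the $\theta_i$ independently from $\nu$. The $X_i$ are then independent copies of $Y$, and $T(X)\sim\mathcal N(0,I_n)$. By Lemma 1, every shape satisfies
$$\mathbf E\,\bar R(K,\theta)=\mathbf E\,\mathrm{dist}(X,K)\le\sqrt n\,W(\nu)+1.\tag{11}$$

To bound $W$, interpolate linearly between the two distributions, as in [19]. Let $\Delta=\bar G-\bar\Phi$ and $g_s=(1-s)\varphi+sg\ge(1-\varepsilon)\varphi$. As $s$ varies, a quantile of $g_s$ located at $x$ moves with velocity $\Delta(x)/g_s(x)$. Minkowski's inequality gives $W\le\int_0^1(\int\Delta^2/g_s)^{1/2}ds$. Since $\Delta(x)=\varepsilon\int_0^a\varphi(x-t)\,dt$,
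$$(1-\varepsilon)W^2\le\int\frac{\Delta^2}\varphi=\varepsilon^2\int_0^a\!\!\int_0^ae^{st}\,ds\,dt=\varepsilon^2\int_0^{a^2}\frac{e^t-1}t\,dt=(1+o(1))\frac{\varepsilon^2e^{a^2}}{a^2}.$$
So the right side of (11) is at most $(1+o(1))u$.

The rule $\psi=M(X)/\|M(X)\|$ shows that $\mathbf ES(\theta)\ge\mathbf E\|M(X)\|$. On the interval $I=\{x:|x-2a|\le\sqrt a/2\}$ we have $\varepsilon e^{ax-a^2/2}\le e^{-a^{3/2}/2}$. Consequently, uniformly on $I$,
$$M(x)^2g(x)=(1+o(1))\,a^2\varepsilon^2e^{a^2}\varphi(x-2a).$$
The sum $\sum_iM(X_i)^21_{\{X_i\in I\}}$ therefore has mean $(1+o(1))a^4u^2$. Since $0\le M\le a$, its variance is at most $a^2$ times its mean. Chebyshev's inequality gives $\mathbf ES(\theta)\ge(1-o(1))a^2u$.

For large $n$, uniformly in $K$, we conclude that
$$\mathbf E\Big[S(\theta)-(1-\eta)a^2\big(\bar R(K,\theta)+n^\beta\big)\Big]>0 .$$
Some $\theta$ makes the bracket positive. It satisfies $S(\theta)\ge n^\beta$, so $\mathcal P_\beta(K)\ge(1-\eta)a^2$. Let $\eta\downarrow0$. ∎

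The same mixture shows that the coefficient of $\lambda$ in Lemma 3 cannot be reduced.

The classical shapes do much worse. A cube $[-b,b]^n$ that is a shape has $\mathbf P(|\xi|>b)\le1/n$. At $\theta=\mathbf 1$ we have $S=\sqrt n$, whereas Hölder's inequality gives
$$\bar R^2\le n\,\mathbf E\big[\xi^2e^{\xi}1_{\{|\xi|>b\}}\big]\le n^{o(1)}.$$
Its price is thus at least $n^{1/2-o(1)}$.

A centered ball that is a shape has radius at least $\sqrt n-2$, by Lemma 1. Take $\theta=n^{\beta'-1/2}\mathbf 1$ with $\beta'=\max(\beta,1/4)$. Then $S=n^{\beta'}$ and $\bar R\le3+n^{2\beta'-1/2}$, so its price is at least $n^{1/2-\beta'}/4$.

### 4.5 The price without short sales

Much of [11] concerns portfolios without short positions. For these, no fixed shape has even a polylogarithmic price.

**Theorem 3** *For every shape $K$ there is a $\theta$ with*
$$S_{\mathbb B_+}(\theta)\ge c\sqrt{\frac n{\log n}}\ \big(1+\bar R_{\mathbb B_+}(K,\theta)\big).$$

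**Proof:** Let $x_0=\sqrt{2\log n}$, $a=1/(x_0+1)$ and $b\ge1$. Draw the $\theta_i$ independently from $\nu=\frac14\delta_a+\frac34\delta_{-b}$.

For $x\le0$, log-concavity gives $\Phi(x+b)\ge2\Phi(1)\Phi(x)\ge\frac43\Phi(x)$, and so $\bar G(x)\le\bar\Phi(x)$. For $0\le x\le x_0$, the normal hazard rate is at most $x+1$, and so
$$\frac{\bar G(x)}{\bar\Phi(x)}\le\frac14e^{a(x+1)}+\frac34\cdot2\bar\Phi(1)<1 .$$
Thus $d(x)\le0$ for $x\le x_0$. Also $d\le a$ everywhere. It follows that $\mathbf E\|d(X)_+\|^2\le n\bar\Phi(x_0)\le1$. Using the point of $K$ nearest to $T(X)$ in (2),
$$R_{\mathbb B_+}(X-K)\le\|d(X)_+\|+\mathrm{dist}(T(X),K).$$
By Lemma 1, $\mathbf E\,\bar R_{\mathbb B_+}(K,\theta)\le2$.

Now consider the rule that puts equal positive weights, of total norm 1, on the assets with $X_i>-b/2$, and holds cash if there are none. The probability that it misclassifies some asset is at most $n\bar\Phi(b/2)$. As $b\to\infty$, its expected value therefore tends to $a\,\mathbf E\sqrt{\mathrm{Bin}(n,1/4)}$. For large $b$ this gives $\mathbf ES_{\mathbb B_+}(\theta)\ge c\sqrt{n/\log n}$. Comparing the two expectations yields the required $\theta$. ∎

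## 5 Rank based uncertainty sets

A fixed shape lets the adversary place the largest errors on the assets that the investor selects. The data, however, reveal approximately how much error those assets carry in total. In this section we build that information into the region.

The starting point is Stein's identity, in the form
$$\mathbf E\sum_iZ_i1_{\{X_i\ge t\}}=\sum_i\varphi(t-\theta_i)=-N'(t).\tag{12}$$
This is an integrated version of Tweedie's formula [10]. We estimate $N'(t)$ from counts to the right of $t$ only. The error is then small whenever few assets lie above $t$, no matter how many lie below it.

Let $s=\lceil\log n\rceil$, $L=\sqrt s/5$, and $u_j=\frac L2(1-\cos(j\pi/s))$ for $j=0,\dots,s$. Let $a_j$ be the weights for which $P'(0)=\sum_ja_jP(u_j)$ for all polynomials $P$ of degree at most $s$. Lagrange's formula shows that $a_j$ has sign $(-1)^{j+1}$. Taking $P(u)=\cos(s\arccos(1-2u/L))$ gives
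$$\sum_j|a_j|=2s^2/L=10s^{3/2}.\tag{13}$$

Set $\Lambda=\log(n/(1-\omega))$, and define $A_k$ and $\gamma_k$ as in Section 4.3. The estimated selection bias of the group $A_k$ is
$$b_k=\begin{cases}-\sum_ja_j\,\#\{i:X_i\ge X_k+u_j\},&k\le k_0,\\[2pt] \phantom{-}\sum_ja_j\,\#\{i:X_i\le X_k-u_j\},&k>k_0 .\end{cases}$$
Define
$$U^*=\Big\{\vartheta:\ \Big|\sum_{i\in A_k}(X_i-\vartheta_i)-b_k\Big|\le C_0\Lambda^2\gamma_k,\quad k=1,\dots,n\Big\}.\tag{14}$$
This is a parallelotope. Its center $\hat\theta$ is the unique vector for which all the left sides vanish. By (10), the robust problem (2) becomes
$$\begin{array}{ll}\text{maximize}&\hat\theta^T\psi-C_0\Lambda^2\|\psi\|_X\\ \text{subject to}&\psi\in\Psi .\end{array}\tag{15}$$
The penalty can be written with $O(n)$ linear constraints. Hence (15) is an SOCP whenever $\Psi$ is second-order cone representable.

**Theorem 4** *There are absolute constants $C_0$ and $C$ such that the following hold for every $\theta\in\mathbf R^n$.*

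*(i) $\mathbf P(\theta\in U^*)\ge\omega$.*

*(ii) If $\theta\in U^*$, then every ordered $\psi\in\mathbb B$ satisfies*
$$\theta^T\psi-C\Lambda^{5/2}\le\min_{\vartheta\in U^*}\vartheta^T\psi\le\theta^T\psi .$$

*(iii) For every mandate $\Psi$, convex or not,*
$$\mathbf E\,R_\Psi(U^*)\ge S_\Psi(\theta)-C\Lambda^{5/2}.$$

**Proof:** Fourier inversion gives $|\varphi^{(s)}|\le\mathbf E|\xi|^s\le\sqrt{s!}$, so $|N^{(s+1)}|\le n\sqrt{s!}$. On $[t,t+L]$, the function $N$ therefore differs from its Taylor polynomial of degree $s$ at $t$ by at most
$$\frac{nL^{s+1}}{\sqrt{(s+1)!}}\le n\Big(\frac{\sqrt e}5\Big)^{s+1}\le1 .$$
Apply Lemma 5 with $h_i(x)=x-\theta_i$. Since $\hat N(t+u_j)\le\hat N(t)$, its first bound and (13) give
$$\Big|N'(t)-\sum_ja_j\hat N(t+u_j)\Big|\le10s^{3/2}\Big(1+C\sqrt{\Lambda(\hat N(t)+\Lambda)}\Big)\le C\Lambda^2\sqrt{\hat N(t)+\Lambda}.$$
Its second bound and (12) give
$$\Big|\sum_iZ_i1_{\{X_i\ge t\}}+N'(t)\Big|\le C\Lambda\sqrt{\hat N(t)+\Lambda}.$$
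Both hold for all $t$. Taking $t=X_k$ shows that $\theta$ satisfies the constraints in (14) with $k\le k_0$, provided $C_0$ is large enough. The same argument applied to $-X$ gives the other constraints. Hence
$$\mathbf P(\theta\notin U^*)\le2e^{-10\Lambda}\le1-\omega,\tag{16}$$
which proves (i).

By (10), the width of $U^*$ in the direction $\psi$ is $2C_0\Lambda^2\|\psi\|_X$. Part (ii) now follows from Lemma 6.

For (iii), evaluate the objective of (15) at an ordered portfolio attaining $H_\Psi$. Part (ii) and Lemma 6 give
$$R_\Psi(U^*)\ge H_\Psi-C\Lambda^{5/2}-\|\hat\theta-\theta\|\,1_{\{\theta\notin U^*\}} .$$
Each coordinate of $X-\hat\theta$ is one of the $b_k$ or a difference of two of them, and $|b_k|\le10s^{3/2}n$. Thus $\|\hat\theta-\theta\|\le\|Z\|+Cn^3$. By (16) and Cauchy–Schwarz, the last term has expectation at most $C$. Lemma 4 completes the proof. ∎

Fix $\omega$ and $\beta>0$. Theorem 4 shows that $U^*$ guarantees, in expectation, at least a fraction $1-o(1)$ of the benchmark, uniformly over all mandates and all markets with $S_\Psi(\theta)\ge n^\beta$. This includes the markets constructed in Theorems 2 and 3. Since $U^*$ is a confidence region for the whole vector $\theta$, its guarantee also remains valid when the constraints are chosen after the data have been inspected.

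## 6 Summary

The results lead to the following procedure.

1. Regress the asset returns on the factor returns and form the standardized intercepts $X$.
2. Choose a confidence level and a mandate.
3. Solve (6) if a region of fixed shape is required, and (15) otherwise.
4. If the factors can be traded, hedge as in Proposition 1. A positive guarantee $R$ then bounds the full Sharpe ratio from below by $\tau R/\sqrt{1+\kappa(1+\tau^2R^2)}$, with confidence at least $\omega-\alpha$.

There are three limitations. First, the residuals are Gaussian and independent across assets, with known variances; we have not treated estimated variances. Second, the benchmark covers rules that treat the standardized estimates symmetrically, and not rules that use outside information about particular assets. Third, the region (4) is fully explicit, but we have not optimized the constant or the power of the logarithm in (14). We report no numerical experiments, and Theorem 4 does not establish that (15) improves on (6) for a few hundred assets.

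## References

[1] D. Bertsimas and D. B. Brown. Constructing uncertainty sets for robust linear optimization. *Oper. Res.*, 57:1483–1495, 2009.

[2] D. Bertsimas, V. Gupta, and N. Kallus. Data-driven robust optimization. *Math. Program.*, 167:235–292, 2018.

[3] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 261(1259), 2019.

[4] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès. SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 9:1103–1140, 2015.

[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[6] S. Ceria and R. A. Stubbs. Incorporating estimation errors into portfolio selection: robust portfolio construction. *J. Asset Management*, 7:109–127, 2006.

[7] J. Chen, L. Lei, T. Sudijono, L. Sun, and T. Xie. Compound selection decisions: an almost SURE approach. arXiv:2511.11862, 2025.

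[8] R. Da, S. Nagel, and D. Xiu. The statistical limit of arbitrage. NBER Working Paper 33070, 2024.

[9] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 32:962–994, 2004.

[10] B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.*, 106:1602–1614, 2011.

[11] D. Goldfarb and G. Iyengar. Robust portfolio selection problems. *Math. Oper. Res.*, 28:1–38, 2003.

[12] N. Gozlan and N. Juillet. On a mixture of Brenier and Strassen theorems. *Proc. London Math. Soc.*, 120:434–463, 2020.

[13] V. Gupta. Near-optimal Bayesian ambiguity sets for distributionally robust optimization. *Management Sci.*, 65:4242–4260, 2019.

[14] V. Gupta and P. Rusmevichientong. Small-data, large-scale linear optimization with uncertain objectives. *Management Sci.*, 67:220–241, 2021.

[15] W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 37:1647–1684, 2009.

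[16] Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.

[17] Z. Lu. Robust portfolio selection based on a joint ellipsoidal uncertainty set. *Optim. Methods Softw.*, 26:89–104, 2011.

[18] F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173:361–400, 2000.

[19] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 24:1489–1501, 2018.

[20] B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn. From data to decisions: distributionally robust optimization is optimal. *Management Sci.*, 67:3387–3402, 2021.

[21] P. Zhang and D. Gupta. Robust optimization with order statistic uncertainty set. *European J. Oper. Res.*, 2023.

[22] T. Zrnic and W. Fithian. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.
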